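\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}

\begin{document}

\title{Multiplicity and Attraction of Feedback Nash Equilibria in Multivariable Discrete-Time $N$-Player Linear Quadratic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scalar discrete-time linear quadratic (LQ) game with $N$ players has up to $2^N-1$ linear feedback Nash equilibria (FNE). This paper determines what replaces this number when the state has dimension $n$. For every discount factor, every $N\geq2$, and every $n$ above an absolute constant, we prove that the largest number of regular (nondegenerate) linear FNE is $2^{\Theta(Nn^2)}$. The B\'ezout bound is therefore sharp up to a constant factor in the exponent. The lower bound holds for games with identical players, and for equilibria that stabilize the system and locally attract both the finite-horizon Riccati recursion and the sequential best-response iteration. For $n=2$, the largest number of regular FNE is shown to be $6^N$ up to a polynomial factor in $N$, whereas two separate scalar games give fewer than $4^N$.
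\end{abstract}

\begin{IEEEkeywords}
Linear quadratic games, feedback Nash equilibrium, equilibrium multiplicity, equilibrium selection
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{nfinite-horizon} linear quadratic (LQ) games~\cite{basar} differ from the linear quadratic regulator (LQR) in one basic respect: they may have several solutions. How many linear feedback Nash equilibria (FNE) can coexist decides whether it is realistic to compute them all, and how much an algorithm that returns a single one leaves out. The question is well understood for a scalar state. The maximal number is $2^N-1$ for $N$-player differential games~\cite{engwerda}. In discrete time, it is three for two players~\cite{salizzoni_scalar} and $2^N-1$ for $N$ players~\cite{nortmann_scalar}. Cavalagli, Bemporad and Zanon~\cite{cavalagli} treat the discounted game, separate FNE from stable FNE, and compute the equilibria by enumeration. Their method rests on the fact that, once the closed loop is fixed, each player has only two candidate gains, which they call a hyperbolic pair.

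Much less is known for a state of dimension $n>1$. Placing $n$ scalar games side by side gives up to $(2^N-1)^n$ combinations of scalar equilibria, and a rotational symmetry can produce a continuum of FNE~\cite{huang}, which is a degenerate situation. A related question is which equilibria are actually reached by iterative methods~\cite{nortmann_iter}. The FNE are the fixed points of the finite-horizon Riccati recursion, but only some of them attract it~\cite{salizzoni_bridge}. In~\cite{salizzoni_rh}, six FNE of a four-player game are reached numerically from different terminal costs. For open-loop equilibria both questions reduce to invariant subspaces of a matrix of size $(N+1)n$, and under a spectral gap condition the recursion selects one solution~\cite{freiling,salizzoni_rh}. We are not aware of a published result that gives the order of growth of the number of FNE, or of attracting FNE, in multivariable discrete-time games.

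This work shows that both numbers can be as large as $2^{\Theta(Nn^2)}$, and that the number of regular FNE is never larger. The result (Theorem~\ref{thm:main}) holds for all $N\geq2$, all discount factors, and all $n$ above an absolute constant. The lower bound is obtained in the matrix version of the symmetric game of~\cite{cavalagli}, with stable FNE that locally attract both the Riccati recursion and sequential best response. Hence, none of these three requirements reduces the worst-case order of multiplicity. The construction starts from the hyperbolic pairs. One player takes the large gain and thereby freezes the closed loop, which leaves every other player with a private quadratic matrix iteration. We show that this iteration can run gradient descent on a problem of Schubert calculus with $2^{\Omega(n^2)}$ solutions. Since the resulting constants are poor, we also treat small dimensions directly. For $n=2$, the exact exponential growth rate in $N$ is $6$, and for every $n\geq2$ it exceeds $2^n$ (Theorem~\ref{thm:planar}).

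Some of our tools have precedents. B\'ezout-type bounds are sharp for regular totally mixed equilibria of finite games~\cite{mckelvey}, and Schubert calculus counts the solutions of the pole placement problem~\cite{brockett}. We also use the cyclic reformulation of periodic systems~\cite{bittanti}, and a sum-of-squares estimate of the kind used for large Littlewood--Richardson coefficients in~\cite{pak}.

\emph{Notation.} We write $[N]=\{1,\ldots,N\}$, and $\Sym^n$ for the real symmetric $n\times n$ matrices. The spectral radius is $\rho(\cdot)$, and $\succ0$, $\succeq0$ mean positive definite and semidefinite. The symbols $[X,Y]$, $[X;Y]$ and $\diag(X,Y)$ stand for horizontal, vertical and block-diagonal concatenation.

\section{Problem Statement}\label{sec:problem}
Consider a state $x_t\in\R^n$ driven by $N$ players,
\begin{equation}\label{eq:dyn}
x_{t+1}=Ax_t+\sum_{i=1}^N B_iu_{i,t},
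\end{equation}
with inputs of arbitrary dimensions. Player $i$ minimizes
\begin{equation}\label{eq:cost}
J_i=\sum_{t=0}^\infty\gamma^t\left(x_t^\top Q_ix_t+u_{i,t}^\top R_iu_{i,t}\right),
\end{equation}
where $Q_i\succ0$, $R_i\succ0$ and $\gamma\in(0,1]$. As in~\cite{cavalagli}, only linear policies $u_{i,t}=K_ix_t$ are considered. We set
\[
F=A+\sum_{i=1}^NB_iK_i,\qquad S_i=B_iR_i^{-1}B_i^\top .
\]
The costs are finite for all $x_0$ if and only if $\rho(F)<1/\sqrt\gamma$.

\begin{definition}[Stable feedback Nash equilibrium]
A profile $(K_1,\ldots,K_N)$ with $\rho(F)<1/\sqrt\gamma$ is a FNE if no player $i$ can decrease $J_i$, for any $x_0$, by changing $K_i$ alone. It is a stable FNE if moreover $\rho(F)<1$.
\end{definition}

We use the standard coupled Riccati equations~\cite{basar} in a form that keeps the closed loop as an unknown.

\begin{proposition}\label{prop:system}
The FNE are in one-to-one correspondence with the solutions $F\in\R^{n\times n}$, $P_1,\ldots,P_N\in\Sym^n$ of
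\begin{subequations}\label{eq:sys}
\begin{align}
&\Big(I+\gamma\sum_{j=1}^NS_jP_j\Big)F=A,\label{eq:agg}\\
&P_i=Q_i+\gamma F^\top(P_i+\gamma P_iS_iP_i)F,\quad i\in[N],\label{eq:resp}
\end{align}
\end{subequations}
that satisfy $\rho(F)<1/\sqrt\gamma$. The gains are $K_i=-\gamma R_i^{-1}B_i^\top P_iF$, and $J_i=x_0^\top P_ix_0$.
\end{proposition}
\begin{proof}
For a profile with $\rho(F)<1/\sqrt\gamma$, the cost matrix of player $i$ is the unique solution of $P_i=Q_i+K_i^\top R_iK_i+\gamma F^\top P_iF$. This player faces a discounted LQR problem with plant $F-B_iK_i$. By LQR theory, the finite-cost gain $K_i$ is optimal for all $x_0$ if and only if
\[
(R_i+\gamma B_i^\top P_iB_i)K_i=-\gamma B_i^\top P_i(F-B_iK_i),
\]
that is, $R_iK_i=-\gamma B_i^\top P_iF$. Substituting this gain in the definitions of $F$ and $P_i$ gives~\eqref{eq:sys}, and the steps can be reversed.
\end{proof}

\begin{definition}[Regular FNE]
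A FNE is regular if the Jacobian of~\eqref{eq:sys} with respect to $(F,P_1,\ldots,P_N)$ is nonsingular at it. We denote by $M(n,N)$ the largest number of regular FNE of a game with $n$ states and $N$ players.
\end{definition}

The data $A,Q_1,\ldots,Q_N$ are the constant terms of~\eqref{eq:sys}. By Sard's theorem, all FNE are regular for almost every choice of them.

Two iterations are commonly used to reach an equilibrium. The \emph{Riccati recursion} $\mathcal R$ maps $(P_1,\ldots,P_N)$ to the right-hand sides of~\eqref{eq:resp}, with $F=(I+\gamma\sum_jS_jP_j)^{-1}A$. Its iterates are the value matrices of finite-horizon games of increasing length, started from the terminal weights~\cite{salizzoni_bridge}. The \emph{best-response sweep} $\mathcal B$ lets players $1,\ldots,N$, in turn, replace their gain by the LQR gain that is optimal against the current gains of the others. We call a fixed point of a smooth map a \emph{sink} if the differential there has spectral radius less than one.

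\begin{definition}[Attracting FNE]
A FNE is attracting if it is a sink of both $\mathcal R$ and $\mathcal B$.
\end{definition}

An attracting FNE is thus reached from an open set of terminal weights and from an open set of initial gains. It is also regular, because eliminating $F$ from the Jacobian of~\eqref{eq:sys} leaves the identity minus the differential of $\mathcal R$. Two elementary facts will be used repeatedly.

\emph{Persistence.} If a map depends smoothly on parameters, any finite set of sinks continues to distinct sinks under a small change of the parameters. This follows from the implicit function theorem.

\emph{Exchange.} For smooth maps $\alpha,\beta$, the map $\beta$ sends the sinks of $\alpha\circ\beta$ bijectively onto those of $\beta\circ\alpha$. Indeed, the two products of two matrices have the same nonzero eigenvalues.

Finally, replacing $(A,S_i,F)$ by $(\sqrt\gamma A,\gamma S_i,\sqrt\gamma F)$ turns \eqref{eq:sys}, $\mathcal R$ and $\mathcal B$ into their undiscounted versions. In particular, $M(n,N)$ does not depend on $\gamma$. All proofs are carried out in this \emph{undiscounted form}, in which stability of the original closed loop reads $\rho(F)<\sqrt\gamma$.

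\section{The General Setting}\label{sec:general}
In this section we bound the number of regular FNE from above, with no assumption on the players.

\begin{proposition}\label{prop:bezout}
For all $n,N\geq1$,
\[
M(n,N)\leq2^{\,n^2+Nn(n+1)}\leq2^{3Nn^2}.
\]
\end{proposition}
\begin{proof}
System~\eqref{eq:sys} is square. It has $n^2$ equations of degree at most two and $Nn(n+1)/2$ equations of degree at most four. A regular FNE is an isolated complex solution, so B\'ezout's theorem applies.
\end{proof}

To see whether this bound is realistic, fix $F$ and look at the equation of a single player,
\begin{equation}\label{eq:single}
P=Q+F^\top(P+PSP)F .
\end{equation}
For $n=1$, its two roots give the hyperbolic pair of~\cite{cavalagli}. In a differential game, the corresponding equation is an ordinary algebraic Riccati equation, which generically has at most $2^n$ symmetric solutions. Equation~\eqref{eq:single} is not of that type, and we shall see that it can have many more. For $n=2$ the relevant number is six.

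\begin{proposition}\label{prop:planar_upper}
For all $N\geq2$, $M(2,N)\leq(9N)^4\,6^N$.
\end{proposition}
\begin{proof}
Regular FNE survive small changes of $A$ and $S_i$, so we may assume that these matrices are invertible. Then $F$ is invertible by~\eqref{eq:agg}. Use the unknowns $\Phi=F^{-1}$ and
\[
X_i=S_i^{1/2}P_iS_i^{1/2}=\begin{bmatrix}a_i+b_i&c_i\\c_i&a_i-b_i\end{bmatrix}.
\]
Equation~\eqref{eq:agg} becomes $I+\sum_jS_jP_j=A\Phi$, which consists of four affine equations. Equation~\eqref{eq:resp} becomes
\[
X_i^2=S_i^{1/2}\big(\Phi^\top(P_i-Q_i)\Phi-P_i\big)S_i^{1/2},
\]
whose right-hand side is quadratic in $\Phi$ and affine in $X_i$. The half-sum and half-difference of the diagonal entries of $X_i^2$, and its off-diagonal entry, are
\[
a_i^2+b_i^2+c_i^2,\qquad 2a_ib_i,\qquad 2a_ic_i .
\]
In the groups of variables $\Phi$, $a_i$ and $(b_i,c_i)$, the three equations of player $i$ therefore have degrees at most $(2,2,2)$, $(2,1,1)$ and $(2,1,1)$.

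By the multihomogeneous B\'ezout theorem~\cite{morgan}, the number of isolated solutions is at most the coefficient of $h^4\prod_i\alpha_i\beta_i^2$ in
\[
\Big(h+\sum_{j=1}^N\sigma_j\Big)^4\prod_{i=1}^N2(h+\sigma_i)(2h+\sigma_i)^2,
\]
where $\sigma_i=\alpha_i+\beta_i$. The $i$-th factor of the product is $8h^3+16h^2\sigma_i+10h\sigma_i^2+2\sigma_i^3$. Its coefficient of $\alpha_i\beta_i^2$ is $6$, and none of its coefficients exceeds $20$. Expand the fourth power into $(2N+1)^4$ terms. Each term determines the monomial to be taken from every factor, and this monomial is $\alpha_i\beta_i^2$ for all but at most four players. The coefficient is thus at most $(2N+1)^4(20/6)^46^N\leq(9N)^46^N$.
\end{proof}

\section{The Symmetric Setting}\label{sec:symmetric}
We call the game \emph{symmetric} if $B_i=R_i=I$ and $Q_i=\Sigma\succ0$ for all $i$. This is the symmetric game of~\cite{cavalagli}, with its two scalar parameters replaced by matrices $A$ and $\Sigma$. Our main result states that this class already reaches the order of Proposition~\ref{prop:bezout}.

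\begin{theorem}\label{thm:main}
There are absolute constants $c>0$ and $n_0$ with the following property. For every $n\geq n_0$, $N\geq2$ and $\gamma\in(0,1]$, some symmetric game has at least $2^{cNn^2}$ attracting stable FNE. The same is true of every game, symmetric or not, whose data are sufficiently close to it. In particular, for such $n$ and $N$,
\[
2^{cNn^2}\leq M(n,N)\leq2^{3Nn^2}.
\]
\end{theorem}

It suffices to construct, in undiscounted form, a game with common matrices $Q_i=Q\succ0$ and $S_i=S\succ0$. A linear change of state coordinates then makes $S=\gamma I$, which is the undiscounted form of a symmetric game. Such a change preserves $\rho(F)$, regularity and attraction.

The proof consists of three propositions. The first reduces the game to a single \emph{Gram map}, by which we mean a map
\begin{equation}\label{eq:gram}
T(X)=C+GX^\top XH,\qquad X\in\R^{p\times q},
\end{equation}
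with arbitrary $C,G\in\R^{p\times q}$ and $H\in\R^{q\times q}$. In a strongly unstable scalar game, a hyperbolic pair consists of a large gain and a small one. We make part of the plant strongly unstable and let player~1 take the large gain. This player then cancels whatever the others do, so that they no longer interact.

\begin{proposition}\label{prop:reduction}
Suppose that a Gram map on $\R^{p\times q}$ has $\mu$ sinks. Then, for every $n\geq p+q$, $N\geq2$ and $\gamma\in(0,1]$, some symmetric game has at least $\mu^{N-1}$ attracting stable FNE.
\end{proposition}
\begin{proof}
By exchange, appending zero rows to $C$ and $G$ preserves the sinks. We may thus assume $n=p+q$. Split the state as $(y,z)\in\R^p\times\R^q$, and denote blocks by superscripts. For positive parameters $\delta,\lambda,\varepsilon$, let
\begin{gather*}
B=[I;0],\qquad E=[\delta^{-1}G^\top,\ \delta H],\\
A=\begin{bmatrix}\varepsilon^{-1}B^\top\\E\end{bmatrix},\qquad
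Q=\begin{bmatrix}\lambda I&C-GH\\(C-GH)^\top&I\end{bmatrix}.
\end{gather*}
Every player has $B_i=B$, $R_i=I$ and $Q_i=Q$, so $S=BB^\top$. We choose $\delta$ small, then $\lambda$ large, and then $\varepsilon$ small. In particular, we require $\delta\rho(H)<\sqrt\gamma$, and $\lambda>\|C-GH\|^2$ so that $Q\succ0$.

\emph{Step 1: rescaling the recursion.} In the recursion $\mathcal R$, the lower block row of~\eqref{eq:agg} says that the lower block row of $F$ is $E$. The upper one says that
\begin{equation}\label{eq:leader}
B^\top P_1F=\varepsilon^{-1}B^\top-Z,\quad Z:=B^\top\Big(I+\sum_{j\geq2}P_j\Big)F .
\end{equation}
Let $D=\diag(\varepsilon I,I)$, $\hat P=DP_1D$ and $F=D\hat F$. Multiplying~\eqref{eq:leader} by $\varepsilon$ gives
\begin{equation}\label{eq:Fhat}
B^\top\hat P\hat F=B^\top-\varepsilon Z .
\end{equation}
This is a linear equation for the upper block row of $\hat F$, with coefficient matrix $\hat P^{yy}+O(\varepsilon^2)$. With $L:=B^\top P_1FD=B^\top-ZD$, the recursion reads
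\begin{subequations}\label{eq:scaled}
\begin{align}
\hat P^+&=DQD+D\hat F^\top\hat P\hat FD+L^\top L,\label{eq:scaled1}\\
P_i^+&=Q+F^\top(P_i+P_iSP_i)F,\quad i\geq2.\label{eq:scaled2}
\end{align}
\end{subequations}
In the variables $(\hat P,P_2,\ldots,P_N)$, it therefore extends analytically to $\varepsilon=0$ wherever $\hat P^{yy}$ is invertible.

\emph{Step 2: sinks of the recursion.} At $\varepsilon=0$ we have $F=F_0:=[0;E]$, regardless of the value matrices, and $\rho(F_0)=\delta\rho(H)$. Put $X_i=P_i^{yz}$ and $Y_i=P_i^{zz}$ for $i\geq2$. Then~\eqref{eq:scaled2} becomes the autonomous map
\begin{equation}\label{eq:follower}
P_i^+=Q+E^\top(Y_i+X_i^\top X_i)E .
\end{equation}
By exchange, its sinks correspond to those of
\begin{align*}
X^+&=C-GH+G(Y+X^\top X)H,\\
Y^+&=I+\delta^2H^\top(Y+X^\top X)H .
\end{align*}
For $\delta=0$, every pair $(X,I)$ with $X$ a sink of $T$ is a sink of the latter map. By persistence, \eqref{eq:follower} has $\mu$ sinks for small $\delta>0$. Their blocks $X_i,Y_i$ do not depend on $\lambda$.

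Assign one of these sinks to each player $i\geq2$. At $\varepsilon=0$ we have $D=\diag(0,I)$, so $L=[I,\,-\delta\sum_{j\geq2}X_jH]$ does not depend on $\hat P$. Moreover, \eqref{eq:Fhat} gives $\hat F^{yz}=-(\hat P^{yy})^{-1}\hat P^{yz}\delta H$. Hence~\eqref{eq:scaled1} becomes
\[
\hat P^+=L^\top L+\diag(0,\ I+\delta^2H^\top\Theta H),
\]
where $\Theta=\hat P^{zz}-\hat P^{zy}(\hat P^{yy})^{-1}\hat P^{yz}$ is the Schur complement. The $yy$ block of $\hat P^+$ is $I$, and its Schur complement is $\Theta^+=I+\delta^2H^\top\Theta H$. Since $\delta\rho(H)<1$, this affine map has a sink. By exchange, so does the map of $\hat P$.

The differential of~\eqref{eq:scaled} at $\varepsilon=0$ is block triangular, so we have found $\mu^{N-1}$ sinks. For small $\varepsilon>0$ they persist as sinks of $\mathcal R$, with $F\to F_0$ and $\hat P^{yy}\to I$ as $\varepsilon\to0$. By Proposition~\ref{prop:system}, they are distinct FNE with $\rho(F)<\sqrt\gamma$.

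\emph{Step 3: best responses.} Fix one of these FNE. Against a plant $A'$, a player's optimal value matrix and closed loop solve
\begin{equation}\label{eq:dare}
P=Q+A'^\top P(I+SP)^{-1}A',\quad (I+SP)F'=A'.
\end{equation}
Near $A'=F-BK_i$ they depend analytically on $(A',S)$, since $\Delta\mapsto\Delta-F^\top\Delta F$ is invertible. Let the sum of the other gains vary by $v$, so that $A'$ varies by $Bv$. Differentiating~\eqref{eq:dare} gives
\[
\dot P=\sum_{t\geq0}(F^\top)^t\big(v^\top B^\top P_iF+F^\top P_iBv\big)F^t
\]
and $\dot F'=B\,\Xi_iv$, where
\[
\Xi_iv=W_i^{-1}(v-\mathcal L_iv),\quad \mathcal L_iv=B^\top\dot PF,\quad W_i=I+P_i^{yy}.
\]
The differential of $\mathcal B$ thus acts on gain variations $k_1,\ldots,k_N$ by
\begin{equation}\label{eq:sweep}
k_i^+=(\Xi_i-I)\Big(\sum_{j<i}k_j^++\sum_{j>i}k_j\Big).
\end{equation}
As $\varepsilon\to0$, we have $\mathcal L_1=O(\varepsilon^{-1})$ by~\eqref{eq:leader}, and $W_1^{-1}=O(\varepsilon^2)$. Therefore $\Xi_1\to0$. In the limit, \eqref{eq:sweep} gives $k_1^+=-\sum_{j>1}k_j$ and
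\[
k_i^+=(I-\Xi_i)\Big(k_i-\sum_{1<j<i}(k_j^+-k_j)\Big),\quad i\geq2 .
\]
This system is triangular and does not involve $k_1$. It remains to show that $\rho(I-\Xi_i)<1$ for $i\geq2$ at $\varepsilon=0$.

There, $B^\top P_iF_0=X_iE$, $EF_0=\delta HE$ and $\mathcal L_iv=\dot P^{yz}E$. Taking $v=\xi E$, we find that $\mathcal L_i$ has the same nonzero eigenvalues as
\[
\xi\mapsto\sum_{t\geq0}\delta^{2t}\,G(H^\top)^t(\xi^\top X_i+X_i^\top\xi)H^{t+1}.
\]
As $\delta\to0$, this operator tends to the differential of $T$ at a sink. Hence $\rho(\mathcal L_i)<1$ for small $\delta$, and the eigenvalues of $I-\mathcal L_i$ have positive real part. By~\eqref{eq:follower}, neither $\mathcal L_i$ nor $W_i-\lambda I$ depends on $\lambda$. Thus $\lambda\Xi_i\to I-\mathcal L_i$ as $\lambda\to\infty$, which gives $\rho(I-\Xi_i)<1$ for large $\lambda$. All $\mu^{N-1}$ equilibria are therefore attracting for small $\varepsilon$.

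\emph{Step 4: making $S$ definite.} Regard $\mathcal B$ as a map of the matrices $U_i=B_iK_i\in\R^{n\times n}$, each best response being $U_i=-SPF'$ with $P,F'$ from~\eqref{eq:dare}. This map is analytic in $S$. For $S=BB^\top$ its values have the form $(BK_i)_i$, so our equilibria are sinks of it by exchange. Replace $S$ by $\diag(I,\eta I)$ with small $\eta>0$. The sinks of $\mathcal R$ persist and still satisfy $\rho(F)<\sqrt\gamma$. They are FNE, hence fixed points of $\mathcal B$, and they are sinks of $\mathcal B$ by continuity.
\end{proof}

A Gram map contains a single product, but it can imitate much more general maps. Call \emph{factor} an expression $C+UXV$ or $C+UX^\top V$ with constant matrices $C,U,V$. An \emph{$s$-term polynomial} on $\R^{w\times w}$ is a map
\begin{equation}\label{eq:poly}
f(X)=\sum_{j=1}^sL_{j1}(X)L_{j2}(X)L_{j3}(X)L_{j4}(X),
\end{equation}
where all $L_{jl}$ are $w\times w$ factors. The essential point of the next result is that the dimension grows by a ratio that does not depend on $w$.

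\begin{proposition}\label{prop:program}
For every $s$ there is an integer $\kappa(s)$ such that, if an $s$-term polynomial on $\R^{w\times w}$ has $\mu$ sinks, then some Gram map with $p=q=\kappa(s)w$ has at least $\mu$ sinks.
\end{proposition}
\begin{proof}
Call \emph{stage} a map $\Sym^d\to\Sym^{d'}$ of the form
\begin{equation}\label{eq:stage}
\mathcal S(\Gamma)=\Omega+E^\top\Gamma H+H^\top\Gamma E+H^\top\Gamma S\Gamma H,
\end{equation}
with arbitrary $\Omega\in\Sym^{d'}$, $E,H\in\R^{d\times d'}$ and $S\succeq0$. We compute $f$ by a sequence of stages, merge them into one stage, and convert that stage to a Gram map.

\emph{Step 1: three operations.} We say that $\Gamma\in\Sym^{a+b}$ \emph{carries} $X\in\R^{a\times b}$ if $X=I_1^\top\Gamma I_2$, where $I_1=[I_a;0]$ and $I_2=[0;I_b]$. For each of the operations
\begin{enumerate}
\item[(i)] $X\mapsto C+UXV$,
\item[(ii)] $X\mapsto X^\top X$,
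\item[(iii)] $X\mapsto\diag(X,X^\top)$, with $X$ square,
\end{enumerate}
there is a stage that maps every matrix carrying $X$ to a matrix carrying the result. Indeed, the choice $E=I_1\tilde U^\top$, $H=I_2\tilde V$, $S=0$ gives
\[
\mathcal S(\Gamma)=\Omega+\tilde UX\tilde V+(\tilde UX\tilde V)^\top .
\]
For (i), take $\tilde U=[U;0]$, $\tilde V=[0,V]$, and $\Omega$ carrying $C$. For (iii), take $\tilde U=[I;0;0;I]$, $\tilde V=[0,I,I,0]$ and $\Omega=0$, which yields
\[
\mathcal S(\Gamma)=\left[\begin{array}{cc|cc}0&X&X&0\\X^\top&0&0&X^\top\\\hline X^\top&0&0&X^\top\\0&X&X&0\end{array}\right].
\]
For (ii), take $\Omega=0$, $E=0$, $S=I_1I_1^\top$ and $H=I_2[I,I]$. All four blocks of the output then equal $X^\top X$.

\emph{Step 2: computing $f$.} Let $\Lambda_l=\diag(L_{1l},\ldots,L_{sl})$, and fix $k$ with $2^{k-1}\geq4s$. Applying (iii) $k$ times gives a block-diagonal matrix with at least $4s$ copies of $X$ and of $X^\top$. From a block-diagonal matrix with blocks $Z_j$, operation (i) produces any matrix $C+\sum_jU_jZ_jV_j$. Using a separate copy for each factor, we can thus form
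\[
\big[\diag(\Lambda_2,\Lambda_3^\top),\ \diag(\Lambda_1^\top,\Lambda_4)\big].
\]
After (ii), the upper right block is $\diag((\Lambda_1\Lambda_2)^\top,\Lambda_3\Lambda_4)$, and (i) turns the result into $[(\Lambda_1\Lambda_2)^\top,\ \Lambda_3\Lambda_4]$. After a second application of (ii), the upper right block is $\Lambda_1\Lambda_2\Lambda_3\Lambda_4$. A last application of (i) extracts it and sums its diagonal blocks, giving $f(X)$. We have used $\ell=k+5$ stages, and all sizes are multiples of $w$ that depend only on $s$.

\emph{Step 3: merging the stages.} Let $\Pi_1=\diag(I_w,0)$ and $\Pi_2=\diag(0,I_w)$. With $\Omega=S=0$, the two choices $(E,H)=(\Pi_1,\Pi_2)$ and $(E,H)=(\Pi_2,\Pi_1)$ define the same stage on $\Sym^{2w}$. It keeps the carried matrix and erases the diagonal blocks. Form a cycle of $m=2\ell+3$ stages $\mathcal S_a:\Sym^{d_a}\to\Sym^{d_{a+1}}$, with indices modulo $m$, as follows. Stage $0$ uses the first choice, stages $1,\ldots,\ell+2$ use the second, and the last $\ell$ stages are those of Step~2.

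The composition $\mathcal S_{m-1}\circ\cdots\circ\mathcal S_0$ depends only on the matrix $X$ carried by its argument, and its value carries $f(X)$. By exchange it has $\mu$ sinks. Each sink $\Gamma_0$ defines a periodic sequence $\Gamma_{a+1}=\mathcal S_a(\Gamma_a)$.

Let $d=\sum_ad_a=\kappa(s)w$, and define one stage $\mathcal S$ on $\Sym^d$ by placing $E_a$ and $H_a$ in block position $(a,a+1)$, $S_a$ in position $(a,a)$, and $\Omega_a$ in position $(a+1,a+1)$. Then $\diag(\Gamma_0,\ldots,\Gamma_{m-1})$ is a fixed point of $\mathcal S$. The differential at this point acts on the blocks of a variation $\Delta$ by
\begin{equation}\label{eq:cross}
\Delta^+_{a+1,b+1}=\tilde E_a^\top\Delta_{ab}H_b+H_a^\top\Delta_{ab}\tilde E_b,
\end{equation}
where $\tilde E_a=E_a+S_a\Gamma_aH_a$. On each diagonal block, the $m$-th power of~\eqref{eq:cross} is a cyclic rearrangement of the differential of the composition. It therefore has spectral radius less than one.

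For the off-diagonal blocks, since $\Delta$ is symmetric and $m=2\ell+3$, it suffices to follow the positions $(a,a+e)$ with $1\leq e\leq\ell+1$. Under iteration, such a block arrives at position $(0,e)$ and then at $(1,e+1)$. At these two steps it is transformed by
\[
\Delta\mapsto\Pi_1\Delta\Pi_1+\Pi_2\Delta\Pi_2,\qquad
\Delta\mapsto\Pi_2\Delta\Pi_1+\Pi_1\Delta\Pi_2,
\]
whose composition is zero. The differential is thus nilpotent on the off-diagonal blocks, and $\mathcal S$ has $\mu$ sinks.

\emph{Step 4: completing the square.} By persistence, we may add a small positive multiple of the identity to $S$, and so assume $S\succ0$. With $G=S^{1/2}$ and $\Omega'=\Omega-E^\top S^{-1}E$,
\[
\mathcal S(\Gamma)=\Omega'+X^\top X,\qquad X=G\Gamma H+G^{-1}E .
\]
By exchange, the Gram map $X\mapsto(G\Omega'H+G^{-1}E)+GX^\top XH$ on $\R^{d\times d}$ has at least $\mu$ sinks.
\end{proof}

It remains to find polynomials with a bounded number of terms and very many sinks.

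\begin{proposition}\label{prop:schubert}
For every integer $r\geq1$, some $673$-term polynomial on $\R^{8r\times8r}$ has at least $2^{r^2}$ sinks.
\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n_0=16\kappa(673)$ and $r=\lfloor n/n_0\rfloor\geq n/(2n_0)$. Propositions~\ref{prop:schubert} and~\ref{prop:program} give a Gram map with $p+q=n_0r\leq n$ and at least $2^{r^2}$ sinks. By Proposition~\ref{prop:reduction}, some symmetric game has at least $2^{(N-1)r^2}$ attracting stable FNE. Since $N-1\geq N/2$, we may take $c=1/(8n_0^2)$. Nearby games inherit these equilibria by persistence and continuity. Attracting FNE are regular, and the upper bound is Proposition~\ref{prop:bezout}.
\end{proof}

Theorem~\ref{thm:main} settles the worst-case size of the task of computing all equilibria. For $n\geq n_0$, any multivariable counterpart of the enumeration in~\cite{cavalagli} must output $2^{\Omega(Nn^2)}$ profiles on an open set of games. This remains true if it discards every FNE that is unstable or not attracting. Conversely, a total-degree homotopy applied to~\eqref{eq:sys} reaches all regular FNE by following at most $2^{3Nn^2}$ paths~\cite{morgan}.

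\section{Explicit Games in Low Dimension}\label{sec:examples}
The above proof gives $n_0$ of the order of $10^6$. We now show by explicit examples that, with many players, the scalar count is already exceeded for $n=2$. Here we count regular stable FNE and make no claim about attraction. The argument permutes the players among the solutions of~\eqref{eq:single}, as is done for hyperbolic pairs in~\cite{cavalagli}.

\begin{lemma}\label{lem:multinomial}
Let $Q\succ0$, $S=I$ and $\rho(F)<\sqrt\gamma$. Suppose that~\eqref{eq:single} has $k\geq2$ solutions in $\Sym^n$ with nonsingular Jacobian in $P$. Then there is $c'>0$ such that, for all large $N$, some symmetric game has at least $c'N^{-(k-1)/2}k^N$ regular stable FNE.
\end{lemma}
\begin{proof}
The solutions extend to analytic functions $P^{(j)}(F')$ of $F'$ near $F$. For $m=(m_1,\ldots,m_k)$, set
\[
A_m(F')=\Big(I+\sum_{j=1}^km_jP^{(j)}(F')\Big)F' .
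\]
Let the $m_j$ be nonnegative integers with sum $N$, and take $A=A_m(F)$. Every assignment of $m_j$ players to $P^{(j)}(F)$ solves the undiscounted form of~\eqref{eq:sys}. This gives $N!/(m_1!\cdots m_k!)$ stable FNE. Eliminating the $P_i$ shows that they are regular if the Jacobian determinant $\chi(m)$ of $A_m$ at $F$ is nonzero.

The function $\chi$ is a polynomial of degree at most $n^2$, with $\chi(0)=1$. It therefore vanishes identically on at most $n^2$ of the hyperplanes $\sum_jm_j=N$. On any other one, it is a nonzero polynomial of degree at most $n^2$ in $m_1,\ldots,m_{k-1}$, so it is nonzero at some point of the grid $\{\lfloor N/k\rfloor,\ldots,\lfloor N/k\rfloor+n^2\}^{k-1}$. At that point all $m_j-N/k$ are bounded independently of $N$, and Stirling's formula gives the claim.
\end{proof}

\begin{theorem}\label{thm:planar}
There is $c'>0$ such that, for all large $N$,
\[
c'N^{-5/2}\,6^N\leq M(2,N)\leq(9N)^4\,6^N .
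\]
Moreover, for every $n\geq2$,
\[
\liminf_{N\to\infty}M(n,N)^{1/N}\geq2^n(3/2)^{\lfloor n/2\rfloor}>2^n .
\]
For every $\gamma\in(0,1]$, lower bounds of these forms hold for the regular stable FNE of symmetric games.
\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{prop:planar_upper}. For the lower bound, let $\Phi_0=\diag(4,2)$, $\theta\geq1/\sqrt\gamma$, and
\[
F=(\theta\Phi_0)^{-1},\quad Q=\theta^2\diag\left(\tfrac{59}{16},\tfrac34\right)-\tfrac12I+\tfrac14F^2 .
\]
Then $Q\succ0$ and $\rho(F)<\sqrt\gamma$. With $S=I$ and $P=\theta^2Y-\frac12I$, equation~\eqref{eq:single} becomes $\Phi_0Y\Phi_0-Y^2=\diag(59,3)$. If $Y$ has diagonal entries $y_1,y_2$ and off-diagonal entry $v$, this reads
\begin{gather*}
16y_1-y_1^2-v^2=59,\qquad 4y_2-y_2^2-v^2=3,\\
v\,(8-y_1-y_2)=0 .
\end{gather*}
There are four uncoupled solutions, with $v=0$, $y_1=8\pm\sqrt5$ and $y_2\in\{1,3\}$. At each of them the Jacobian is diagonal with nonzero entries. There are also two coupled solutions, $(y_1,y_2,v)=(6,2,\pm1)$, at which the Jacobian determinant is $-8$. Lemma~\ref{lem:multinomial} with $k=6$ proves the first claim.

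For general $n$, take a direct sum of $\lfloor n/2\rfloor$ such equations, with parameters $\theta_1\gg\theta_2\gg\cdots\geq1/\sqrt\gamma$. If $n$ is odd, add the scalar block given by the second coordinate alone, with its own parameter and solutions $Y\in\{1,3\}$. This yields $k=2^n(3/2)^{\lfloor n/2\rfloor}$ block-diagonal solutions. Up to invertible factors, the linearized equation acts on the off-diagonal block $(a,b)$, $a<b$, by
\[
\Delta\mapsto\theta_a\theta_b\Phi_a\Delta\Phi_b-\theta_a^2Y_a\Delta-\theta_b^2\Delta Y_b,
\]
where $\Phi_a$ is $\Phi_0$ or the scalar $2$. All the solutions $Y_a$ are invertible, so this map is invertible when $\theta_a/\theta_b$ is large. Lemma~\ref{lem:multinomial} applies again.
\end{proof}

\section{Conclusions}
For discrete-time LQ games with at least two players and a sufficiently large state dimension, the maximal number of regular linear FNE is $2^{\Theta(Nn^2)}$. The order is unchanged if the players are identical and one counts only stable equilibria that locally attract both the Riccati recursion and sequential best response. The growth rate per player, which is $2$ for a scalar state, is exactly $6$ for two states. The exact rate for $n\geq3$ and the best constant in the exponent remain open. So does the maximal number when the inputs have bounded dimension, since our construction uses inputs whose dimension grows with $n$.

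\appendix[Proof of Proposition~\ref{prop:schubert}]
\emph{Step 1: a Schubert problem.} Let $\mathcal G$ be the Grassmannian of $2r$-dimensional subspaces of $\mathbb C^{7r}$. Its dimension is $10r^2$. For a surjective linear map $\Psi:\mathbb C^{7r}\to\mathbb C^{2r}$, the set
\[
\mathcal V(\Psi)=\{\Lambda\in\mathcal G:\ \rank(\Psi|_\Lambda)\leq r\}
\]
is the Schubert variety of the partition $\square$ with $r$ parts equal to $r$. It has codimension $r^2$. By Kleiman's transversality theorem~\cite{kleiman}, for generic $\Psi_1,\ldots,\Psi_{10}$ the varieties $\mathcal V(\Psi_j)$ meet transversally in finitely many points, at which all ten ranks equal $r$. The number of these points is the intersection number $\nu=\int_{\mathcal G}\sigma_\square^{10}$, where $\sigma_\lambda$ denotes the Schubert class of a partition $\lambda$.

\emph{Step 2: $\nu\geq2^{r^2}$.} We use the following classical facts~\cite{fulton}. The classes $\sigma_\lambda$ multiply like the Schur polynomials $s_\lambda(x_1,\ldots,x_{2r})$, with the terms having $\lambda_1>5r$ deleted. The integral $\int_{\mathcal G}\sigma_\lambda\sigma_{\lambda'}$ is one if $\lambda'$ is the complement $\lambda^\vee$ of $\lambda$ in the $2r\times5r$ rectangle, and zero otherwise. Finally, $s_{\lambda^\vee}(x)=(x_1\cdots x_{2r})^{5r}s_\lambda(x^{-1})$.

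Write $s_\square^5=\sum_\lambda m_\lambda s_\lambda$. All partitions that occur have $|\lambda|=5r^2$ and $\lambda_1\leq5r$. The partition $\square$ is its own complement in the $2r\times r$ rectangle, so $s_\square(x)=(x_1\cdots x_{2r})^rs_\square(x^{-1})$. Raising this identity to the fifth power gives $m_{\lambda^\vee}=m_\lambda$. Hence
\[
\nu=\sum_\lambda m_\lambda m_{\lambda^\vee}=\sum_\lambda m_\lambda^2 .
\]
Let $d_\lambda=s_\lambda(1,\ldots,1)$. Cauchy's identity gives $\sum_\lambda d_\lambda^2t^{|\lambda|}=(1-t)^{-4r^2}$. By the Cauchy--Schwarz inequality,
\[
d_\square^{10}=\Big(\sum_\lambda m_\lambda d_\lambda\Big)^2\leq\nu\binom{9r^2-1}{5r^2}\leq\nu\,2^{9r^2}.
\]
On the other hand, Weyl's dimension formula gives
\[
d_\square=\prod_{1\leq i\leq r<j\leq2r}\Big(1+\frac r{j-i}\Big)\geq2^{r^2}.
\]
The last step is Jensen's inequality, since $h\mapsto\log(1+r/h)$ is convex and the $r^2$ differences $j-i$ have mean $r$. Therefore $\nu\geq2^{10r^2-9r^2}=2^{r^2}$.

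\emph{Step 3: matrix equations.} Choose a generic basis of $\mathbb C^{7r}$. Each of the $\nu$ subspaces is then the column span of $[I;Z]$ for a unique $Z\in\mathbb C^{5r\times2r}$. The kernel of $\Psi_j[I;Z]$ is the column span of $[I;Y_j]$ for a unique $Y_j\in\mathbb C^{r\times r}$. Moreover, each affine map $Z\mapsto\Psi_j[I;Z]$ is onto $\mathbb C^{2r\times2r}$. We obtain $\nu$ distinct solutions of
\begin{equation}\label{eq:schub}
\Psi_j\,[I;Z]\,[I;Y_j]=0,\qquad j=1,\ldots,10 .
\end{equation}
The differential of~\eqref{eq:schub} is injective at each of them. To see this, suppose that for all $j$
\[
\Psi_j[0;\dot Z][I;Y_j]+\Psi_j[I;Z][0;\dot Y_j]=0 .
\]
Then $\Psi_j[0;\dot Z]$ maps the kernel of $\Psi_j[I;Z]$ into its image. This is the condition of tangency to the manifold of matrices of rank $r$. Hence $\dot Z$ is tangent to every $\mathcal V(\Psi_j)$, and $\dot Z=0$ by transversality. The columns of $[0;\dot Y_j]$ then lie in the span of $[I;Y_j]$, which forces $\dot Y_j=0$.

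\emph{Step 4: gradient descent.} Store the real and imaginary parts of $Z,Y_1,\ldots,Y_{10}$ as disjoint submatrices that fill the first $5r$ rows of a real $8r\times8r$ matrix $X$. Each of these submatrices has the form $UXV$. Take the real and imaginary parts of~\eqref{eq:schub}, and add the equation stating that the last $3r$ rows of $X$ vanish. This gives $21$ real matrix equations $g_k(X)=0$, with at least $\nu$ solutions at which the differential is injective. Each $g_k$ is a sum of at most four products $LL'$ of rectangular factors $L=C+UXV$ and $L'=C'+U'XV'$.

Let $\varphi=\frac12\sum_k\|g_k\|^2$, with the Frobenius norm. A product $LL'$ in $g_k$ contributes
\[
U^\top g_kL'^\top V^\top+U'^\top L^\top g_kV'^\top
\]
to $\nabla\varphi$. Expanding $g_k$ and absorbing constant matrices into the factors, we see that $\nabla\varphi$ is a sum of at most $21\cdot4\cdot2\cdot4=672$ products of three factors. Pad all factors with zeros to size $8r\times8r$, and insert constant identity factors where needed. Then
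\[
f(X)=X-\tau\nabla\varphi(X)
\]
is a $673$-term polynomial. At each of the $\nu$ solutions, $\nabla\varphi$ vanishes and the Hessian of $\varphi$ is positive definite, because the differential of $(g_k)_k$ is injective. For small $\tau>0$, all of them are sinks of $f$. \hfill$\blacksquare$

\end{document}
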